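# The Price of Missing Labels in Learning Markov Network Classifiers from Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Markov network (MN) classifiers can be trained on examples whose labels are partly missing at random. Consistency results do not say how many additional examples this requires. We answer the question for separable data. Consider $d\ge2$ parameters, a large number $N$ of binary labels, and $m$ examples in which each label is missing with probability at most $\rho\le1/3$. For the worst feature map, the minimax expected risk under both the Hamming and the 0/1 loss is of order $\min\{1,\frac dm(1+\frac{\log N}{\log(1/\rho)})\}$. Any fixed positive missing rate therefore multiplies the worst-case sample size by $\Theta(\log N)$, whereas the known distribution-free bound has a factor $N$. For every graph, with four labels per object and the 0/1 loss, the factor lies between the logarithm of the treewidth and that logarithm plus $\log\log N$, up to constants. The optimal learner is not computationally efficient.

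## 1 Introduction

Let $(\mathcal V,\mathcal E)$ be a graph with $N$ objects, where object $v$ takes a label from a finite set $\mathcal Y_v$. Put $\mathcal Y=\times_v\mathcal Y_v$, and let $\mathcal X$ be a countable set of inputs. A linear MN classifier with parameters $\theta\in\mathbb R^d$ predicts

$$h_\theta(x)\in\operatorname*{Argmax}_{y\in\mathcal Y}\theta^T\phi(x,y),\qquad \phi(x,y)=\sum_{v\in\mathcal V}\phi_v(x,y_v)+\sum_{\{v,v'\}\in\mathcal E}\phi_{vv'}(y_v,y_{v'}),\tag{1}$$

with ties broken by a fixed rule.

Franc, Průša and Yermakov [11] train such classifiers with the Markov network adversarial (MANA) loss and extend it to labels missing at random. Their extension costs no extra computation, and their consistency theorem gives it the same limiting risk as supervised learning. With finite samples the difference can be large. In their visual Sudoku experiment with 1,000 training puzzles, hiding 10% of the cells to be filled raises the error from 5.8% to 40.6%. This raises the question of how well any algorithm can cope with missing labels.

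One might expect that losing a tenth of the labels costs a constant factor in the sample size. We show that this is false, and we determine the correct factor for separable data. Write

$$\Lambda(b,\rho)=1+\frac{\log b}{\log(1/\rho)},\qquad \Lambda(b,0)=1 .$$

For missing rates $\rho\le 1/3$, our results are as follows.

1. We construct MN classifiers with binary labels and any $d\ge2$ on which every learner has expected Hamming risk $\Omega(\min\{1,d\Lambda(N,\rho)/m\})$ (Theorem 1). The labels are missing independently at a known rate, and the true parameters have zero MANA loss. Complete annotations would give risk at most $d/(m+1)$.
2. We give a learner that matches this bound for every feature map with binary labels (Theorem 2). Its dependence on the output space is $\log\log|\mathcal Y|$, where the best earlier bound known to us has $\log|\mathcal Y|$. The missingness may be correlated, input-dependent and unknown, apart from the bound $\rho$.
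3. For every graph, with four labels per object and the 0/1 loss, we determine the worst-case factor from the treewidth, up to constants and an additive $\log\log N$ (Theorem 3).

Section 2 fixes the setting and reviews earlier work. Section 3 states the results, and Section 4 discusses their limits. Full proofs are in the supplementary material that follows the references. Logarithms are natural unless a base is shown, and $c,C,N_0$ denote positive absolute constants.

## 2 State-of-the-art

### 2.1 Supervised learning

A distribution $p_{XY}$ is *separable* if some $\theta^*$ makes $y$ the unique maximizer in (1) for every $(x,y)$ in its support. No margin is assumed. We use the risks

$$R_{01}(h)=\Pr[h(x)\ne y],\qquad R_H(h)=\frac1N\sum_v\Pr[h(x)_v\ne y_v]\le R_{01}(h).$$

We say that $\theta$ *fits* $(x,y)$ if $\theta^T(\phi(x,y)-\phi(x,y'))\ge1$ for all $y'\ne y$. For a finite family $T$ of examples, $\operatorname{svm}(T)$ is the shortest vector that fits them all, or $0$ if there is none. This is a hard-margin form of the maximum margin Markov network [19].

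At most $d$ examples determine $\operatorname{svm}(T)$. The classical leave-one-out argument then gives expected risk at most $d/(m+1)$; see [4] for such stable compression schemes. Daniely and Shalev-Shwartz [10] used compression to show that the sample complexity of linear structured prediction does not depend on $|\mathcal Y|$. They also showed that some empirical risk minimizers lose a factor $\log|\mathcal Y|$.

### 2.2 Learning from partially annotated examples

**Labels missing at random.** We use the annotation process of [1, 11, 12]. Given $x$, a mask $z\in\{0,1\}^{\mathcal V}$ is drawn from $p_{Z|X}$. The learner sees $(x,a)$, where $a_v=y_v$ if $z_v=1$ and $a_v={?}$ otherwise. The *missing rate is at most $\rho$* if

$$\Pr[z_v=0\mid x]\le\rho\qquad\text{for all }v,x.\tag{2}$$

A learner receives $m$ independent examples. It may be randomized and may return any map $\hat h:\mathcal X\to\mathcal Y$. For $\ell\in\{01,H\}$, the minimax risk is

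$$\varepsilon_\ell(\phi,\rho,m)=\inf_{\text{learners}}\ \sup\ \mathbb E\,R_\ell(\hat h),$$

where the supremum is over separable distributions and annotation processes satisfying (2).

**Surrogate losses.** The ramp loss is analyzed in [1]. Convex losses based on the linear programming (LP) relaxation [20] and on inverse annotation probabilities are proposed in [11, 12]. The consistency statements in [1, 11] concern population risks and give no optimal sample size.

We do not use the equality of the MANA and adversarial losses stated in [11], which can fail on graphs with cycles. On a binary triangle with edge scores $M[\![y_v\ne y_{v'}]\!]$, the relaxed maximum is $3M$ and the true maximum is $2M$. Under the normalized Hamming loss, the two surrogates then differ by at least $M-1$.

**Superset labels.** An annotation specifies a set of labelings that contains the true one. By (2), each wrong labeling lies in this set with probability at most $\rho$, so the ambiguity degree [9] is at most $\rho$. The class (1) has Natarajan dimension at most $d$ [10]. For fixed $\rho<1$, the theorem of Liu and Dietterich [15] therefore gives error $\epsilon$ from $O(d\log|\mathcal Y|/\epsilon)$ examples, up to logarithms in $d$ and $1/\epsilon$. This is the closest earlier result. It leaves the price of missing binary labels anywhere between a constant and $N$.

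## 3 Contributions

### 3.1 A lower bound for all learners

**Theorem 1.** *For every $N\ge N_0$ and $d\ge2$ there is a feature map (1) with binary labels for which the following holds. Let $m\ge1$, and let labels be missing independently with probability $\rho\in[0,1/3]$. Then there is a finite family of separable distributions with a common input marginal such that every learner satisfies*

$$\mathbb E\,R_H(\hat h)\ge c\,\min\Big\{1,\frac{d\,\Lambda(N,\rho)}m\Big\}$$

*for some member of the family. For each member, some parameter vector has zero MANA loss on all fully annotated examples in its support.*

The learner may know the input marginal and the annotation process, and it may use unlimited computation. The bound thus limits every possible improvement of the partial MANA algorithm, already with two parameters and a tight LP relaxation.

In the construction, the network writes down $\Theta(N)$ binary digits of one parameter, and half of the objects repeat an input-dependent parity of these digits. Each digit is exposed by only two labels of its own. After $q$ examples, a fraction $\rho^{2q}$ of the digits has never been exposed, and the remaining labels carry too little information to recover them.

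### 3.2 A learner that attains the bound

A *pattern* on inputs $x_1,\dots,x_r$ is a tuple $(y^1,\dots,y^r)$ for which a single $\theta$ makes every $y^i$ the unique maximizer at $x_i$. A number $b\ge2$ is a *pattern exponent* of $\phi$ if any $r\le d$ inputs have at most $e^{db}$ patterns. The value $b=\max\{2,\log|\mathcal Y|\}$ always qualifies.

**Theorem 2.** *Let $\phi:\mathcal X\times\mathcal Y\to\mathbb R^d$ be any feature map with pattern exponent $b$. There are learners, depending only on $\phi$, $b$ and $\rho$, with the following guarantees for every separable distribution and every annotation process satisfying (2).*

*(a) If $\rho\le1/3$, then $m$ examples give*
$$\mathbb E\,R_{01}(\hat h)\le C\,\frac{d\,\Lambda(b,\rho)}m .$$

*(b) For any $\rho<1$ and $k\ge d$, $3k$ examples give a classifier of the form $h_{\hat\theta}$ with*
$$\mathbb E\,R_{01}(h_{\hat\theta})\le\frac{10\,d\,\Lambda(b,\rho)\log(ek/d)}{(1-\rho)k}.$$

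**Corollary 1.** *For binary labels, $N\ge N_0$, $d\ge2$, $m\ge 1$, $\rho\in[0,1/3]$ and $\ell\in\{01,H\}$,*

$$\sup_\phi\varepsilon_\ell(\phi,\rho,m)=\Theta\Big(\min\Big\{1,\ \frac dm\Big(1+\frac{\log N}{\log(1/\rho)}\Big)\Big\}\Big),$$

*where the supremum is over all graphs on $N$ objects and all feature maps (1).*

The worst-case price is therefore bounded exactly when $\rho\le N^{-\Omega(1)}$. For example, independent missingness at rate $N^{-1/2}$ costs only a constant factor, although almost no example is complete.

**Idea of the learner.** Take the at most $d$ examples that determine the maximum margin solution, remove them, and repeat. This produces disjoint layers, and the solution of each layer labels the next layer correctly.

The learner maintains a distribution over parameter vectors. It uses this distribution to fill in the missing labels of the next layer, one label at a time, and then refits. By the chain rule, each layer multiplies the expected code length of the correct solution by at most $\rho$. About $\log b/\log(1/\rho)$ layers suffice, and each adds $d/m$ to the risk. The layers are unknown, so the learner averages over all choices. A boosting step removes the logarithm that this averaging costs.

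The ingredients have precedents. Repeated removal of support constraints is studied in scenario optimization [17]. The chain rule calculation is the one behind Shearer's inequality [8]. The selection rule is minimum description length [2], and training on the errors of an earlier classifier follows [13, 18]. To our knowledge, combining removal of layers with sequential imputation is new.

**Remark 1.** The features in Theorem 1 have exponentially large entries, and this cannot be avoided. Suppose $\phi$ has integer entries bounded by $W$. Distinct patterns have distinct sums $\sum_i\phi(x_i,y^i)$, since a vector witnessing one pattern gives it a strictly larger total score than the other. Hence $b=\max\{2,\log(2dW+1)\}$ is a pattern exponent.

### 3.3 Dependence on the neighborhood graph

**Theorem 3.** *Fix any graph with $N$ objects and treewidth $w$, and give each object four labels. For $d\ge2$, $m\ge1$ and $\rho\in[0,1/3]$,*

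$$c\min\Big\{1,\frac{d\,\Lambda(w+2,\rho)}m\Big\}\le\sup_\phi\varepsilon_{01}(\phi,\rho,m)\le C\,\frac{d\,\Lambda\big((w+2)\log_2(2N),\rho\big)}m ,$$

*where the supremum is over feature maps (1) on this graph.*

At a fixed missing rate, chains and trees thus pay at most $O(\log\log N)$, while square grids pay $\Theta(\log N)$. The two bounds agree up to constants whenever $w$ is at least a fixed positive power of $\log N$. Unlike Theorem 1, this lower bound uses correlated missingness, which the process in Section 2.2 permits.

## 4 Conclusions

For separable data and missing rates up to $1/3$, we determined the worst-case statistical price of missing labels up to absolute constants. At a fixed rate it is logarithmic in the number of binary labels. No surrogate loss or other algorithm can remove this factor, and an explicit learner pays no more.

The results concern expected risk and worst-case feature maps. They do not explain the particular errors measured on Sudoku, and they do not cover noisy labels. The learner enumerates subsets of the training set, and we do not show that an efficient learner attains the optimal rate. It also remains open whether the $\log\log N$ term is needed on graphs of bounded treewidth.

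# Supplementary material

## A Proof of Theorem 1

### A.1 Threshold circuits as Markov networks

For binary labels, the LP relaxation replaces $y_v$ by $\mu_v\in[0,1]$ and $y_uy_v$ by $\mu_{uv}$, subject to $\max\{0,\mu_u+\mu_v-1\}\le\mu_{uv}\le\min\{\mu_u,\mu_v\}$.

**Lemma 1.** *Order the objects. Let $w_{uv}\in\mathbb Z$ and $c_v\in\mathbb Z+\frac12$, and define recursively*
$$y^*_v=[\![\,c_v+\textstyle\sum_{u<v}w_{uv}y_u^*>0\,]\!].$$
*Choose weights satisfying $\beta_u\ge2+2\sum_{v>u}\beta_v|w_{uv}|$, and put*
$$f(y)=\sum_v\beta_vy_v\Big(c_v+\sum_{u<v}w_{uv}y_u\Big).$$
*Then every feasible $\mu$ has relaxed score at most $f(y^*)-\sum_v|\mu_v-y_v^*|$.*

*Proof.* Put $\delta_v=|\mu_v-y_v^*|$ and $\sigma_v=c_v+\sum_{u<v}w_{uv}y_u^*$. The constraints give $|\mu_{uv}-y_u^*\mu_v|\le\delta_u$. Also $(\mu_v-y_v^*)\sigma_v=-\delta_v|\sigma_v|\le-\delta_v/2$. Hence the relaxed score minus $f(y^*)$ is at most
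$$\sum_u\delta_u\Big(-\frac{\beta_u}2+\sum_{v>u}\beta_v|w_{uv}|\Big)\le-\sum_u\delta_u.\qquad\square$$

In particular, $y^*$ is the unique maximizer of $f$. The LP margin-rescaling loss at $y^*$ is the maximum of the relaxed score plus the relaxed Hamming loss, minus $f(y^*)$. By the lemma it is zero. The MANA loss is nonnegative and is at most this loss [11], so it is zero too.

### A.2 The network

Let $n=\lfloor N/6\rfloor$ and $r=\lceil\log_2(n+1)\rceil\le n$. The true parameter vector is $(1,t_1,\dots,t_{d-1})$ with $t_j\in\{0,\dots,2^n-1\}$, and we set $t_0=0$. An input is a pair $x=(j,\xi)$ with $j\in\{0,\dots,d-1\}$ and $\xi\in\{0,1\}^n$. Apply Lemma 1 to the following gates, in this order:

$$\begin{aligned}
\alpha_i&=[\![\,t_j-\textstyle\sum_{l>i}2^l\alpha_l-2^i+\frac12>0\,]\!], && i=n-1,\dots,0,\\
\gamma_i&=[\![\,\alpha_i+\xi_i-\tfrac32>0\,]\!], && i=n-1,\dots,0,\\
s_i&=[\![\,\textstyle\sum_l\gamma_l-\sum_{l>i}2^ls_l-2^i+\frac12>0\,]\!], && i=r-1,\dots,0.
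\end{aligned}$$

The remaining $N-2n-r\ge N/2$ objects are *copies*, each computing $[\![s_0-\frac12>0]\!]$. Thus $\alpha$ is the binary expansion of $t_j$, $\gamma_i=\alpha_i\xi_i$, and $s$ is the binary expansion of $\xi^T\alpha$. Each copy equals $\xi^T\alpha\bmod2$.

The weights $w_{uv}$ and $\beta_v$ depend on neither the input nor the parameters, and each $c_v$ is affine in $t_j$. The score therefore has the form (1), with all constant terms multiplying the first parameter. Binary counters of this kind are familiar from parametric optimization [5].

### A.3 The risk

Put
$$q^*=\Big\lfloor\frac{\log n}{4\log(1/\rho)}\Big\rfloor,\qquad \pi=\min\Big\{\frac1{d-1},\frac{q^*+1}{2m}\Big\},$$
with $q^*=0$ if $\rho=0$. Each type $j\ge1$ has probability $\pi$, and type $0$ has the remaining probability. The vector $\xi$ is uniform and independent of the type. Draw $t_1,\dots,t_{d-1}$ independently and uniformly.

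Fix $j\ge1$, and let $q$ be the number of training examples of type $j$. By Markov's inequality, $q\le q^*$ with probability at least $1/2$. Condition on training inputs for which this holds.

Let $J$ be the set of indices $i$ such that both $\alpha_i$ and $\gamma_i$ are missing in all these $q$ examples. Its size is binomial with mean $n\rho^{2q}\ge\sqrt n$. By Chebyshev's inequality, $|J|\ge\sqrt n/2$ except with probability $4/\sqrt n$.

Now reveal to the learner all masks, all parameters other than $t_j$, the digits of $t_j$ outside $J$, and the $q$ sums $\xi^T\alpha$. The training set is a function of this information and the inputs. The sums partition the $2^{|J|}$ possible values of $\alpha$ into at most $(n+1)^q$ classes. The posterior of $\alpha$ is uniform on the class $A$ that contains it.

Given $J$, the probability that $|A|=1$ is at most $(n+1)^q2^{-|J|}$. Since $q\le\log n$, for $N\ge N_0$ we have $|A|\ge2$ with probability at least $1/2$.

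For a fresh uniform $\xi$, orthogonality of parities gives
$$\mathbb E_\xi\Big(\frac1{|A|}\sum_{\alpha\in A}(-1)^{\xi^T\alpha}\Big)^2=\frac1{|A|}.$$
When $|A|\ge2$, any prediction of a copy on a fresh input of type $j$ is therefore wrong with probability at least $(1-2^{-1/2})/2>1/8$.

At least half of the objects are copies. Summing over types, the expected Hamming risk, averaged over the parameters, is at least
$$(d-1)\pi\cdot\tfrac12\cdot\tfrac12\cdot\tfrac18\cdot\tfrac12=\frac{(d-1)\pi}{64}.$$
Some parameter vector attains this average. Finally,
$$q^*+1\ge\max\Big\{1,\frac{\log n}{4\log(1/\rho)}\Big\}\ge c\,\Lambda(N,\rho),$$
which proves the theorem. $\square$

## B Proof of Theorem 2

Let $e(\theta)$ be the probability that $\theta$ does not fit a random example, so that $R_{01}(h_\theta)\le e(\theta)$. For a finitely supported distribution $Q$ on $\mathbb R^d$, put $\operatorname{cost}_Q(\theta)=\log(1/Q(\theta))$. For a block size $k\ge d$, put $g=d\log(ek/d)\ge d$. A block of $k$ examples has at most $e^g$ subsets of size at most $d$.

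The learner will construct distributions $Q$. The analysis tracks a *target* vector, unknown to the learner, that has small error and small cost.

### B.1 Layers

Let $T$ be a finite indexed family of fully labeled examples from the support. A multiple of $\theta^*$ fits all of them. By the KKT conditions, $\operatorname{svm}(T)$ is a nonnegative combination of active constraint vectors. By Carathéodory's theorem, at most $d$ of these are needed. The same multipliers certify optimality for the examples they come from. Hence some $B\subseteq T$ with $|B|\le d$ has $\operatorname{svm}(B)=\operatorname{svm}(T)$.

Let $\operatorname{bas}(T)$ be the first such subset, ordered by size and then lexicographically by indices. Then
$$\operatorname{bas}(T)\subseteq T'\subseteq T\quad\Longrightarrow\quad\operatorname{svm}(T')=\operatorname{svm}(T),\quad\operatorname{bas}(T')=\operatorname{bas}(T).\tag{3}$$
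Indeed, $\operatorname{svm}(T)$ is feasible for $T'$ and is already optimal for a subset of $T'$. The candidates for $\operatorname{bas}(T')$ are then exactly the candidates for $\operatorname{bas}(T)$ that lie in $T'$.

Fix a vector $\theta_0$ and draw $k$ examples. Let $T_1$ consist of those that $\theta_0$ fits. For $j=1,\dots,L$, define
$$B_j=\operatorname{bas}(T_j),\qquad\theta_j=\operatorname{svm}(B_j),\qquad T_{j+1}=T_j\setminus B_j.\tag{4}$$
The layers $B_j$ are disjoint, and $\theta_{j-1}$ fits every example of $B_j$.

**Lemma 2.** $\mathbb E\,e(\theta_L)\le e(\theta_0)+dL/(k+1)$.

*Proof.* Run (4) on $k+1$ examples. If example $i$ lies in $T_{L+1}$, deleting it changes none of the layers, by (3) and induction. Moreover, $\theta_L$ fits it. So at most $(k+1-|T_1|)+dL$ examples are not fitted by the result of running (4) without them. Take expectations and divide by $k+1$. $\square$

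The same argument, with $T_1$ equal to the whole sample $S$, gives $\mathbb E\,e(\operatorname{svm}(S))\le d/(k+1)$.

### B.2 Sequential imputation

Given $Q$ and a set $B$ of partially annotated examples, define a distribution $I_BQ$ as follows. List the positions $(i,v)$, with $i\in B$ and $v\in\mathcal V$, in a fixed order. Let $P$ be the law of the array $(h_\theta(x_i)_v)$ for $\theta\sim Q$.

Build an array $u$ from left to right. At an annotated position, copy the annotation. At a missing position $t$, draw $u_t$ from $P(\cdot\mid u_1,\dots,u_{t-1})$, or uniformly if the prefix has probability zero. Let $I_BQ$ be the law of $\operatorname{svm}$ applied to the completed examples.

**Lemma 3.** *Fix $Q$ and the inputs and true labelings of $B$. Suppose that $Q(\theta')>0$ and that $\theta'$ fits all examples of $B$. Then, in expectation over masks satisfying (2),*
$$\mathbb E\operatorname{cost}_{I_BQ}(\operatorname{svm}(B))\le\rho\operatorname{cost}_Q(\theta'),$$
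*where $\operatorname{svm}(B)$ uses the true labelings.*

*Proof.* Let $y$ be the true array, and put $\kappa_t=-\log P(y_t\mid y_1,\dots,y_{t-1})\ge0$. Since $P(y)\ge Q(\theta')$, we have $\sum_t\kappa_t\le\operatorname{cost}_Q(\theta')$.

Given the masks, the procedure produces $u=y$ with probability $\exp(-\sum_{t\text{ missing}}\kappa_t)$. In that event it returns $\operatorname{svm}(B)$. The numbers $\kappa_t$ do not depend on the masks, and each position is missing with probability at most $\rho$. $\square$

A *pass of depth $L$* takes $Q$ and $k$ fresh examples. It returns the average $Q'$ of $I_{B'_L}\cdots I_{B'_1}Q$ over all sequences $(B'_1,\dots,B'_L)$ of index sets of size at most $d$. It uses only observed data.

**Lemma 4.** *If $Q(\theta_0)>0$, the vector $\theta_L$ of (4) satisfies*
$$\mathbb E\operatorname{cost}_{Q'}(\theta_L)\le\rho^L\operatorname{cost}_Q(\theta_0)+Lg.$$

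*Proof.* Condition on the inputs and true labelings of the block. This fixes all $B_j$ and $\theta_j$. Put $Q_0=Q$ and $Q_j=I_{B_j}Q_{j-1}$.

The distribution $Q_{j-1}$ depends only on the masks in $B_1,\dots,B_{j-1}$. These are independent of the masks in $B_j$, because the layers are disjoint. Lemma 3 therefore gives
$$\mathbb E\operatorname{cost}_{Q_j}(\theta_j)\le\rho\,\mathbb E\operatorname{cost}_{Q_{j-1}}(\theta_{j-1}).$$
Iterate this inequality and use $Q'\ge e^{-Lg}Q_L$. $\square$

### B.3 Selecting a parameter vector

A classifier $h$ *conflicts* with $(x,a)$ if $h(x)$ disagrees with an annotated label. If $h(x)\ne y$, a conflict occurs with conditional probability at least $1-\rho$. Hence the conflict probability $p(h)$ satisfies
$$(1-\rho)R_{01}(h)\le p(h)\le R_{01}(h).\tag{5}$$

**Lemma 5.** *Let $\nu(\theta)$ count the conflicts of $h_\theta$ with $k$ fresh examples, and let $\hat\theta$ minimize $\nu+\operatorname{cost}_Q$. For every $\bar\theta$ with $Q(\bar\theta)>0$,*
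$$\mathbb E\,R_{01}(h_{\hat\theta})\le\frac2{1-\rho}\Big(e(\bar\theta)+\frac{\operatorname{cost}_Q(\bar\theta)}k\Big).$$

*Proof.* We have $\mathbb Ee^{-\nu(\theta)}=(1-(1-e^{-1})p(h_\theta))^k\le e^{-kp(h_\theta)/2}$. Consequently,
$$\mathbb E\exp\Big(\tfrac k2p(h_{\hat\theta})-\nu(\hat\theta)-\operatorname{cost}_Q(\hat\theta)\Big)\le\sum_\theta Q(\theta)\,\mathbb Ee^{kp(h_\theta)/2-\nu(\theta)}\le1.$$
Jensen's inequality and the choice of $\hat\theta$ give
$$\tfrac k2\,\mathbb E\,p(h_{\hat\theta})\le\mathbb E\,\nu(\bar\theta)+\operatorname{cost}_Q(\bar\theta)\le k\,e(\bar\theta)+\operatorname{cost}_Q(\bar\theta).$$
Now apply (5). $\square$

**Proof of part (b).** Write $\Lambda=\Lambda(b,\rho)$, and use three blocks of $k$ examples. Each lemma is applied conditionally on the earlier blocks.

From the first block, form a distribution as follows. Choose a uniform subset of size at most $d$, choose a uniform pattern on its inputs, and apply $\operatorname{svm}$. The first target is $\operatorname{svm}$ of the fully labeled block. Its cost is at most $g+db$, and its expected error $e$ is at most $d/k$.

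On the second block, make a pass of depth $L_1$, the least positive integer with $\rho^{L_1}\le1/b$. Then $L_1\le\Lambda$. By Lemmas 2 and 4, the new target has expected error at most $d(1+\Lambda)/k$. Its expected cost is at most
$$(g+db)/b+L_1g\le3\Lambda g.\tag{6}$$

Lemma 5 on the third block gives expected risk at most
$$\frac{2\,(d(1+\Lambda)+3\Lambda g)}{(1-\rho)k}\le\frac{10\Lambda g}{(1-\rho)k}.\qquad\square$$

**Lemma 6.** *If $\rho\le1/2$, there is a learner that uses $M$ examples, with $d\le M\le Cd\Lambda(b,\rho)$, and has expected 0/1 risk at most $1/300$.*

*Proof.* Before the selection step above, insert a second pass on another fresh block. Its depth $L_2$ is the least positive integer with $\rho^{L_2}\le1/(3\Lambda)$, so $L_2\le1+\log_2(3\Lambda)$. By (6) and Lemma 4, the expected cost falls to at most $(L_2+1)g$. The expected risk is then at most
$$\frac4k\big[d(1+\Lambda+L_2)+(L_2+1)g\big].$$
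Take $k=\lceil Ad\Lambda\rceil$ for a constant $A\ge1$. Then $g/k\le\log(eA\Lambda)/(A\Lambda)$. Since $\log^2(3\Lambda)/\Lambda$ is bounded, the risk is $O(\log(eA)/A)$ uniformly in $\Lambda\ge1$. Choose $A$ large enough and put $M=4k$. $\square$

### B.4 From constant risk to the optimal rate

The next lemma is a form of Long's agnostic one-inclusion bound [16]. We include a proof.

**Lemma 7.** *There is a learner with the following property. Suppose that some halfspace $u\mapsto[\![\theta^Tu>0]\!]$ has error at most $\eta$ on a countably supported distribution on $\mathbb R^d\times\{0,1\}$. Then $k$ examples give a classifier with expected error at most $20(\eta+2d/k)$.*

*Proof.* Fix a sequence of $k+1$ points. Let $F\subseteq\{0,1\}^{k+1}$ be their labelings by such halfspaces, so $F$ has VC dimension at most $d$. Let $F_r$ be the set of vectors within Hamming distance $r$ of $F$.

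If $F_r$ shatters $s\ge d+r$ coordinates, Sauer's lemma gives $2^s\le(es/(d+r))^{2(d+r)}$. This forces $s\le10(d+r)$. By [14], the cube edges inside a set of VC dimension $s$ can be oriented with all out-degrees at most $s$. Choose such an orientation for each $F_r$.

Orient each edge of the whole cube as in the first $F_r$ that contains both its ends. The edges at a vertex of distance $r$ from $F$ are oriented by $F_r$ or $F_{r+1}$. The out-degree of that vertex is therefore at most $20(r+2d)$.

To predict, insert the test point at a uniformly random position in the training sequence. The training labels specify an edge, and we predict according to its head. The error probability is the expected out-degree of the true label vector, divided by $k+1$. The expected distance of that vector from $F$ is at most $(k+1)\eta$. $\square$

**Proof of part (a).** Let $\rho\le1/3$ and $\rho'=\rho/(1-\rho)\le1/2$. Then $\Lambda(b,\rho')\le2\Lambda(b,\rho)$. Take the learner of Lemma 6 for the rate $\rho'$, with sample size $M=O(d\Lambda(b,\rho))$.

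We show that any fixed classifier $h$ and $2k$ fresh examples yield a classifier $h''$ with
$$\mathbb E\,R_{01}(h'')\le\frac{R_{01}(h)}6+\frac{107M}k.\tag{7}$$
We may assume $R_{01}(h)>0$; otherwise the quantity $\omega$ below is zero and only the second step is needed.

*Learning where $h$ fails.* Among the first $k$ examples, keep those that conflict with $h$. If at least $M$ remain, run the learner on the first $M$ of them to obtain $h'$. Otherwise put $h'=h$.

The kept examples are independent draws from the distribution conditioned on a conflict. This distribution is separable. Its missing rate is at most $\rho'$, because every input in its support produces a conflict with probability at least $1-\rho$.

Let $p=p(h)$, and let $D\sim\operatorname{Bin}(k,p)$ be the number of kept examples. Then
$$p\Pr[D<M]\le p\,\mathbb E\frac M{D+1}\le\frac Mk .$$
Put $\omega=\Pr[h(x)\ne y,\ h'(x)\ne y]$. The probability that an example conflicts with $h$ and is misclassified by $h'$ is at least $(1-\rho)\omega$. Hence
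$$\mathbb E\,\omega\le\frac32\Big(\frac{R_{01}(h)}{300}+\frac Mk\Big).\tag{8}$$

*Choosing between $h$ and $h'$.* Put $u(x)=\phi(x,h'(x))-\phi(x,h(x))$. When $h(x)\ne h'(x)$, let $v(x)$ be the first object at which they differ. Convert each of the other $k$ examples into a binary example:

- use $\big(u(x),[\![a_{v(x)}\ne h(x)_{v(x)}]\!]\big)$ if $h(x)\ne h'(x)$ and $v(x)$ is annotated;
- use $(0,0)$ otherwise.

The halfspace given by $\theta^*$ is correct whenever $y\in\{h(x),h'(x)\}$, so its error is at most $\omega$. Let $s$ be the classifier returned by Lemma 7. Define $h''(x)=h'(x)$ if $s(u(x))=1$, and $h''(x)=h(x)$ otherwise.

Suppose $y\in\{h(x),h'(x)\}$ but $h''(x)\ne y$. Then $s$ errs on the converted example whenever $v(x)$ is annotated, which has probability at least $2/3$. Thus
$$\mathbb E\,R_{01}(h'')\le\mathbb E\,\omega+\tfrac32\cdot20\,(\mathbb E\,\omega+2d/k)=31\,\mathbb E\,\omega+60d/k.$$
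Together with (8) and $d\le M$, this proves (7).

*Iteration.* Start from an arbitrary classifier and apply (7) with $k=1,3,9,\dots$. Let $r_j$ be the expected risk after $j$ steps, which use fewer than $3^j$ examples in total. Then $r_0\le1$ and
$$3^{j+1}r_{j+1}\le\tfrac12\,3^jr_j+321M.$$
Hence $r_j\le642M/3^j$. Taking the largest $j$ with $3^j\le m$ completes the proof. $\square$

Corollary 1 follows from Theorem 1, Theorem 2(a) with $b=N$, and $R_H\le R_{01}\le1$.

## C Proof of Theorem 3

**Upper bound.** A graph of treewidth $w$ has an elimination forest of height $D\le(w+1)\log_2(2N)$ [3]. This is a rooted forest on $\mathcal V$ in which every edge of $\mathcal E$ joins an ancestor to a descendant. Assign each pairwise term to its lower endpoint. Fix at most $d$ inputs, and put $K=4$.

For an input $x_i$, an object $v$, a labeling $\sigma$ of its proper ancestors and a label $y$ of $v$, let $F_{i,v,\sigma,y}(\theta)$ be the best total score of the terms assigned to the subtree of $v$. It equals a linear function of $\theta$ plus
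$$\sum_{v'\text{ child of }v}\ \max_{y'}F_{i,v',(\sigma,y),y'}(\theta).$$

We refine a partition of $\mathbb R^d$, working from the deepest level upward. The invariant is that, on each cell, every function $F$ at the current level is linear and is attained by a fixed labeling of the subtree. This holds at the deepest level with a single cell.

To pass to the next level, split each cell according to the signs of the differences $F_{i,v,\sigma,y}-F_{i,v,\sigma,y'}$ at the current level. On that cell these are at most $H=dNK^{D+1}$ linear forms. They have at most
$$\sum_{i\le d}2^i\binom Hi\le(2eH/d)^d$$
sign patterns. On each new cell all the maxima have fixed maximizers, so the invariant is preserved.

After $D$ refinements, each cell has a fixed tuple of optimal labelings and so contributes at most one pattern. Therefore
$$b=D\log(2eNK^{D+1})=O\big((w+2)^2\log_2^2(2N)\big)$$
is a pattern exponent. Theorem 2(a) gives the upper bound.

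**Lower bound.** By [7], there are constants $c',\delta>0$ such that the graph has an $n\times n$ grid minor with $n\ge\max\{1,c'w^\delta\}$. Grid minors are used in a similar way for hardness of inference in [6]. Let $V_{il}$, for $0\le i,l<n$, be the disjoint connected branch sets. Identify the four labels with $\{0,1\}^2$.

Subtract a penalty $\Gamma$ from the score for each violation of the following unary and pairwise conditions:

- labels agree along edges within a branch set;
- first components agree along an edge from $V_{il}$ to $V_{i,l+1}$;
- second components agree along an edge from $V_{il}$ to $V_{i+1,l}$;
- the two components agree at objects of $V_{ii}$;
- objects outside the branch sets have label $(0,0)$.

The labelings without violations correspond to vectors $\alpha\in\{0,1\}^n$, with label $(\alpha_i,\alpha_l)$ throughout $V_{il}$.

Use the parameters $(1,t_1,\dots,t_{d-1})$ of Section A.2, with the type $j$ as the whole input. Add the score
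$$\sum_i2^{i+1}t_j\alpha_i-\sum_{i,l}2^{i+l}\alpha_i\alpha_l=t_j^2-\Big(t_j-\sum_i2^i\alpha_i\Big)^2.$$
Each term on the left is a unary score at one object of $V_{ii}$ or $V_{il}$. For large $\Gamma$, the unique maximizer therefore encodes the binary digits of $t_j$.

To generate a mask, select each index $i$ independently with probability $\rho/2$. Hide $V_{il}$ whenever $i$ or $l$ is selected. This satisfies (2), and the visible labels depend only on the unselected digits.

Put $q^*=\lfloor\log n/\log(2/\rho)\rfloor$, with $q^*=0$ if $\rho=0$. Define $\pi$, the type distribution and the prior as in Section A.3, using this $q^*$. A given type $j\ge1$ occurs at most $q^*$ times with probability at least $1/2$. In that event, each index is selected in all its examples with probability at least $1/n$, independently across indices.

With conditional probability at least $1-1/e$, some digit of $t_j$ is therefore never shown. Any prediction for this type is then wrong with probability at least $1/2$. The expected 0/1 risk is thus at least $(d-1)\pi/8$ for some parameter vector.

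Finally, $\log(w+2)\le C(1+\log n)$ and $\rho\le1/3$ imply $q^*+1\ge c\,\Lambda(w+2,\rho)$. $\square$
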